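# Exact Rates for Distillation-based Collaborative Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Distillation lets several parties learn together while exchanging only predictions on unlabeled public inputs. Park, Hong and Hwang proved that its kernel version, DCL-KR, is minimax optimal up to a logarithm when the target has regularity $r\in[\frac12,1]$. We determine the worst-case squared error up to constants for every $r>(1-s)/2$, where $s$ is the eigenvalue decay parameter. With $n$ private samples, $n_0$ public inputs, density ratio bound $B$, and $E$ local steps of size $\eta$, it is

$$n^{-\frac{2r}{2r+s}}+\min\{1,B/n_0\}^{2\theta(r)}+(\delta^s/n)^{\frac2{2+s}},$$

where $\delta=\eta(E-1)$ and $\theta(r)=\min\{r,\,1+(1-s)(r-1),\,(3-s)/2\}$. For $r\le1$ this holds for the original algorithm. For $r>1$ the server first discards a random number of public inputs; without this step, our upper bound loses a logarithm in the middle term. The result removes every logarithm from the earlier theorem and identifies the necessary number of public inputs. For $r>1$ that number is polynomially smaller than the known sufficient size for centralized Nyström regression under the same spectral assumptions. The result also shows that two local steps already make the algorithm saturate at $r=1$.

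## 1 Introduction

Parties holding private data may wish to learn jointly without releasing their samples or their models. FedMD [2] and related methods achieve this through a public set of unlabeled inputs. Each party trains locally, reports its predictions on that set, and then fits the averaged predictions.

Park, Hong and Hwang [1] analyzed this procedure for kernel regression under the name DCL-KR. For $r\in[\frac12,1]$ and $n_0\ge n^{1/(2r+s)}(\log n)^3$, their main theorem bounds the expected $L^2$ error by $CB^rn^{-r/(2r+s)}\log n$. It allows any number of heterogeneous parties. The centralized minimax rate is $n^{-r/(2r+s)}$ [12].

That theorem leaves open whether the logarithms are needed, how many public inputs are necessary, and what happens for smoother targets. The number of public inputs matters because it is also the length of every message. Smoother targets matter because centralized gradient descent benefits from every order of regularity.

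We answer these questions as follows.

1. In Section 3, we prove an upper bound for all $r>0$, assuming only bounded noise variance. In the setting of [1], the unchanged algorithm attains the exact minimax rate with $n_0\ge Bn^{1/(2r+s)}$.
2. In Sections 3 and 4, we determine the error caused by the public sample. Its exponent $\theta(r)$ changes form at $r=1$ and at $r=\frac32$. The lower bound applies to every predictor in the span of the public kernel sections.
3. In Section 4, we determine the error caused by local steps. For fixed $\eta$ and $E\ge2$, regularity beyond $r=1$ gives no worst-case gain in $n$. The minimax rate is recovered exactly when $\eta(E-1)\lesssim n^{-(r-1)/(2r+s)}$.

## 2 Related Work

**Federated Learning.** Local steps change the fixed points of federated averaging [5]. Su, Xu and Yang [4] showed that kernel FedAvg can nevertheless be statistically optimal for $r=\frac12$. We use their representation of local steps as a reweighting of the sample, in the operator form of [1]. Saturation at $r=1$ is known for kernel ridge regression [6]. We are not aware of an earlier result showing that local steps cause it.

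**Distillation-based Collaborative Learning.** Ensemble distillation with homogeneous parties was studied in [3]. The closest work is [1]. A corollary there removes the factor $B^r$, but not the logarithm, by enlarging the public sample.

**Nyström Kernel Regression.** For $E=1$, DCL-KR is gradient descent with the public inputs as Nyström centers. Rates for Nyström methods with $r\le1$ appear in [7, 8]. Lin and Cevher [9] cover all $2r+s>1$ with $n^{\max(r,1)/(2r+s)}\log n$ uniformly sampled centers. Wang and Wang [10] extend that analysis using an embedding condition on the function space, which we do not impose. Step 2 of our Lemma A.1 adapts an argument of Chatalic et al. [11], who obtained the corresponding bound for kernel mean embeddings up to logarithms.

*Table 1. Sufficient public sample sizes, up to constants. All rows assume $2r+s>1$.*

| Result | Regularity | Public inputs | $L^2$ error divided by $n^{-r/(2r+s)}$ |
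|---|---|---|---|
| [1], main theorem | $\frac12\le r\le1$ | $n^{\frac1{2r+s}}\log^3n$ | $B^r\log n$ |
| [1], corollary | $\frac12\le r\le1$ | $B^{1+\epsilon}n^{\frac1{2r+s}}\log^3(Bn)$ | $\log n$ |
| [9], centralized, no shift | all | $n^{\frac{\max(r,1)}{2r+s}}\log n$ | $1$ |
| This work | $r\le1$ | $Bn^{\frac1{2r+s}}$, also necessary | $1$ |
| This work, thinned, small $\delta$ | $r>1$ | $Bn^{\frac{r}{(2r+s)\theta(r)}}$, also necessary | $1$ |

## 3 DCL-KR: An Upper Bound for Every Regularity

### 3.1 Preliminaries

Let $\rho_{x,y}$ be a distribution on $\mathcal X\times\mathbb R$ with $\mathbb Ey^2<\infty$. The set $\mathcal X$ is a compact subset of a Euclidean space and is the support of the marginal $\rho$. The target is $f^*(x)=\mathbb E[y\mid x]$, and $\|\cdot\|_\rho$ is the norm of $L^2_\rho$.

Let $k$ be a Mercer kernel with reproducing kernel Hilbert space $(\mathbb H,\|\cdot\|)$, and write $k_x=k(\cdot,x)$. After rescaling the kernel and the learning rate, we may assume $k(x,x)\le1$. With $\iota:\mathbb H\to L^2_\rho$ the inclusion, put $\Sigma=\iota^\top\iota$ and $L=\iota\iota^\top$. Their positive eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$.

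### 3.2 DCL-KR Algorithm

An i.i.d. sample $(x_j,y_j)_{j\le n}$ is split among $m$ parties, and party $i$ receives $n_i$ points. Empty parties are ignored. We call the partition *input-based* if it depends only on the inputs and on independent randomness. It may otherwise be arbitrarily heterogeneous and unbalanced. The variance calculation in [1] uses this property implicitly. We also treat *arbitrary* partitions, which may depend on the labels.

The public inputs $z_1,\dots,z_{n_0}$ are i.i.d. from $\tilde\rho$ and independent of the private sample. As in [1], we assume

$$d\rho/d\tilde\rho\le B\quad\text{for some }B\ge1.\tag{1}$$

**Algorithm 1 (DCL-KR [1]).** Fix $\eta\in(0,1)$ and integers $E,T\ge1$, and set $f_0=0$. For $t=0,\dots,T-1$:

1. Each party starts from $f_t$ and takes $E$ gradient steps of size $\eta$ in $\mathbb H$ on its local risk $\frac1{2n_i}\sum(f(x_j)-y_j)^2$.
2. The server averages the resulting predictions on the public inputs with weights $n_i/n$.
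3. Each party sets $f_{t+1}$ to the minimum-norm interpolant of these averages.

In [1], step 3 is gradient descent run to convergence, which has this limit.

The *thinned* algorithm differs in one respect. Before the first round, the server draws $J$ uniformly from $\{\lceil n_0/2\rceil,\dots,n_0\}$ and keeps only $z_1,\dots,z_J$.

### 3.3 Theoretical Results

**Assumption 3.1.** $\operatorname{Var}(y\mid x)\le\gamma^2$ almost surely.

**Assumption 3.2.** $\lambda_j\le C_sj^{-1/s}$ for all $j$, where $s\in(0,1)$.

**Assumption 3.3.** $f^*=L^ru$ with $r>0$ and $\|u\|_\rho\le R$.

Each is weaker than its counterpart in [1].

- Assumption 3.1 requires no exponential moment.
- Assumption 3.2 requires no lower bound on the eigenvalues.
- Assumption 3.3 agrees with that of [1] for $r\in[\frac12,1]$. It also allows smoother targets and targets outside $\mathbb H$.

Put $\delta=\eta(E-1)$, $\mu=\min\{1,B/n_0\}$ and

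$$\theta(r)=\begin{cases}r,&0<r\le1,\\ 1+(1-s)(r-1),&1\le r\le\frac32,\\ (3-s)/2,&r\ge\frac32.\end{cases}\tag{2}$$

Throughout, $K$ is a constant with $\eta E\le K$. When $E$ is fixed, as in [1], one can take $K=E$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$, and the threshold in "$n$ large", depend only on $r,s,C_s,R,\gamma,K$.

**Theorem 3.4.** *Suppose Assumptions 3.1–3.3 and (1) hold, and the partition is input-based. Let $\Lambda=1$ if $r\le1$ or the algorithm is thinned, and $\Lambda=\log(2n_0)$ otherwise. There is $c_0=c_0(s,C_s)$ such that, whenever $n\ge2$ and $\lambda=1/(\eta ET)$ lies in $[c_0\log n/n,\,1]$,*

$$\mathbb E\|f_T-f^*\|_\rho^2\lesssim\lambda^{2r}+\delta^2\lambda^2+\frac1{n\lambda^s}+\Lambda\mu^{2\theta(r)}.\tag{3}$$

*In particular, let $2r+s>1$, let $n$ be large, and take $T=\lceil\max\{n^{1/(2r+s)},(\delta^2n)^{1/(2+s)}\}/(\eta E)\rceil$. Then*

$$\mathbb E\|f_T-f^*\|_\rho^2\lesssim n^{-\frac{2r}{2r+s}}+\Lambda\mu^{2\theta(r)}+(\delta^s/n)^{\frac2{2+s}}.\tag{4}$$

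*For arbitrary partitions, both bounds hold with $\delta^2$ added.*

For $r\le1$, the first term of (4) dominates the last. In the setting of [1] we therefore obtain

$$\big(\mathbb E\|f_T-f^*\|_\rho^2\big)^{1/2}\lesssim n^{-\frac r{2r+s}}+(B/n_0)^r\qquad\text{for every }n_0\ge1.$$

The distribution shift now enters only through the effective public sample size $n_0/B$. The stopping rule uses neither $B$ nor $n_0$.

For $r>1$ we have $\theta(r)>1$, so the theorem improves on [9] even when $E=B=1$. For example, with $s=\frac12$ and $r=\frac32$, the required number of centers falls from $n^{3/7}\log n$ to $n^{12/35}$. As $r\to\infty$, its exponent tends to $1/(3-s)$ instead of $1/2$.

#### 3.3.1 Proof Sketch of Theorem 3.4 and Comments

Let $P$ be the projection onto the span of the public kernel sections. The analyses in [1, 7, 9] control its effect through $\|(I-P)\Sigma^{1/2}\|$. This operator norm does not reflect regularity beyond $r=1$, and bounding it costs a logarithm.

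We instead bound the projection error of one fixed function (Appendix A.2.2). Two independent batches of public inputs give a squared error of order $\mu^{2\theta(r)-1}$ in $\mathbb H$ for $r\ge1$. A telescoping argument then gains a further factor $\mu$ in $L^2_\rho$, on average over $J$. For $r\le1$ the random index is needed only to construct a comparison function, so the algorithm is unchanged.

The iteration operator need not commute with $\Sigma$. To exploit high regularity, we exchange one power of $\Sigma$ at a time for the iteration operator (Appendix A.2.5). Each exchange leaves a projection error, a sampling error and a local-step error. The last of these produces $\delta^2\lambda^2$.

## 4 Matching Lower Bounds

Let $\mathcal P$ be the class of triples $(k,\rho_{x,y},\tilde\rho)$ that satisfy Assumptions 3.1–3.3 and (1) with $R=\gamma=1$ and $C_s=6^{1/s}$. Our hard instances also satisfy the two-sided eigenvalue condition and the exponential moment condition of [1]. Those stronger assumptions therefore do not improve the rates.

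**Theorem 4.1.** *For all $r>0$, $B\ge1$ and $n_0\ge1$, some instance in $\mathcal P$ has the following property. Let $X'$ consist of a fixed number, at most $1/\mu$, of inputs with law $\rho$. With probability at least $3/4$, every $f\in\operatorname{span}\{k_x:x\in\{z_1,\dots,z_{n_0}\}\cup X'\}$ satisfies*

$$\|f-f^*\|_\rho^2\gtrsim\mu^{2\theta(r)}.$$

Thus no choice of pseudo-labels improves the exponent $\theta(r)$. This remains true if a small party also uses its own inputs $X'$ as centers.

Define the optimally stopped worst-case risk

$$\mathfrak R=\inf_T\ \sup\ \mathbb E\|f_T-f^*\|_\rho^2.$$

Here $T$ is deterministic, and the supremum runs over $\mathcal P$ and all input-based partitions.

**Theorem 4.2.** *Let $2r+s>1$ and let $n$ be large. For the thinned algorithm, and also for the original algorithm when $r\le1$,*

$$\mathfrak R\asymp n^{-\frac{2r}{2r+s}}+\mu^{2\theta(r)}+(\delta^s/n)^{\frac2{2+s}}.\tag{5}$$

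*If arbitrary partitions are allowed, the last term is replaced by $\delta^2$. The lower bounds hold for both versions of the algorithm, already with two parties.*

Comparing the terms of (5) gives the following criterion.

**Corollary 4.3.** *In the setting of (5), $\mathfrak R=O(n^{-2r/(2r+s)})$ as $n\to\infty$ if and only if*

$$n_0=\Omega\Big(Bn^{\frac r{(2r+s)\theta(r)}}\Big)\qquad\text{and}\qquad\eta(E-1)=O\Big(n^{-\frac{r-1}{2r+s}}\Big).$$

The second condition is automatic if $r\le1$ or $E=1$. For fixed $\eta$ and $E\ge2$, the worst-case risk is at least of order $n^{-2/(2+s)}$, however smooth the target and however large the public sample. If the partition may depend on the labels, the same algorithm is inconsistent in the worst case.

## 5 Conclusions

The worst-case risk of distillation-based kernel regression is the sum of three terms, due to the private sample, the public sample and the local steps. We have bounded each from above and below. In the range studied in [1], collaboration costs only a constant factor once $n_0$ has order $Bn^{1/(2r+s)}$, and this order is necessary. For smoother targets, Corollary 4.3 gives the corresponding conditions.

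## A Details on Section 3

### A.1 Basic Notions

Equip $\mathbb R^n$ with the norm $\|\xi\|_n^2=\frac1n\sum\xi_j^2$. For a function $h$, let $h(X)$ be its vector of values at the private inputs, and write $\|h\|_n=\|h(X)\|_n$. Let $S:\mathbb H\to\mathbb R^n$ be the sampling operator and $\hat\Sigma=S^\top S$. Define $S_i$ and $\hat\Sigma_i$ in the same way for party $i$, with normalization $1/n_i$. For a projection $P$, write $P^\perp=I-P$.

Let $\phi_j$ be the $L^2_\rho$-orthonormal eigenfunctions. Then $e_j=\lambda_j^{1/2}\phi_j$ is an orthonormal basis of $\mathbb H$, and $\iota^\top\phi_j=\Sigma^{1/2}e_j$. Also $|h(x)|\le\|h\|$ and $\operatorname{tr}\Sigma\le1$. Splitting the sums at $j\approx v^{-s}$ gives, for $v>0$,

$$\sum_j\min(\lambda_j,v)\lesssim v^{1-s},\qquad\int\|(\Sigma+v)^{-1/2}k_x\|^2\,d\rho=\sum_j\frac{\lambda_j}{\lambda_j+v}\lesssim v^{-s}.\tag{6}$$

Put $Q=\|(\Sigma+\lambda)^{1/2}(\hat\Sigma+\lambda)^{-1/2}\|^2$. Lemma A.3 gives $Q\le2n$, $\mathbb P(Q>24)\lesssim n^{-3}$ and $\mathbb E[Q^2\mid x_j]\lesssim1$. Hence every random function $\varphi$ independent of the private inputs satisfies

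$$\mathbb E\big[(Q+Q^2)\|\varphi\|_n^2\big]\lesssim\mathbb E\|\varphi\|_\rho^2.\tag{7}$$

### A.2 Proof of Theorem 3.4

#### A.2.1 Recurrence Relation

Let $P_j$ be the orthogonal projection onto $\operatorname{span}\{k_{z_1},\dots,k_{z_j}\}$. The algorithm uses $P=P_{n_0}$, or $P=P_J$ if it is thinned. Without thinning, $J$ denotes an independent auxiliary variable with the same law.

Set $\tau=\eta E$ and

$$\omega(x)=\frac1E\sum_{l=0}^{E-1}(1-\eta x)^l,\qquad\text{so that}\qquad\tau x\,\omega(x)=1-(1-\eta x)^E.$$

Let $W$ be the block-diagonal operator on $\mathbb R^n$ with blocks $W_i=\omega(S_iS_i^\top)$. For $x\in[0,1]$ we have $(1-\eta x)^E\le(1+\tau x)^{-1}$ and $(1-\eta x)^l\ge1-l\eta$. Therefore

$$(1+K)^{-1}I\preceq W\preceq I,\qquad\|I-W\|\le\delta/2.$$

Let $\mathbf y$ and $\mathbf y_i$ be the full and local label vectors. A local step multiplies the local residual by $I-\eta S_iS_i^\top$, so party $i$ reaches $f_t+\tau S_i^\top W_i(\mathbf y_i-S_if_t)$. The minimum-norm interpolant of $h\in\mathbb H$ on the public inputs is $Ph$. Since $f_t\in\operatorname{ran}P$,

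$$f_{t+1}=f_t+\tau PS^\top W(\mathbf y-Sf_t).$$

Define

$$A=PS^\top WSP=P\sum_i\frac{n_i}n\,\omega(\hat\Sigma_i)\hat\Sigma_i\,P,\qquad F=(I-\tau A)^T,\qquad G=\tau\sum_{t<T}(I-\tau A)^t.$$

Then $0\preceq\tau A\preceq I$, $GA=I-F$ and $f_T=GPS^\top W\mathbf y$. The operators $A,F,G$ commute with $P$. Write $A_\lambda=A+\lambda I$. From $(1-\tau x)^T\le e^{-x/\lambda}$ and $\|G\|\le1/\lambda$ we get

$$\|A_\lambda G\|\le2,\qquad\|A_\lambda^aF\|\lesssim\lambda^a\quad(0\le a\le r+1).\tag{8}$$

Moreover $P(\hat\Sigma+\lambda)P\preceq(1+K)A_\lambda$, which gives

$$\|A_\lambda^{-1/2}PS^\top\|\lesssim1,\qquad\|A_\lambda^{-1/2}P\iota^\top\|\le\|A_\lambda^{-1/2}P(\Sigma+\lambda)^{1/2}\|\lesssim Q^{1/2}.\tag{9}$$

Taking adjoints,

$$\|h\|_\rho^2\lesssim Q\,\|A_\lambda^{1/2}h\|^2\qquad(h\in\operatorname{ran}P).\tag{10}$$

Let $\varepsilon=\mathbf y-f^*(X)$. For any $\bar f\in\operatorname{ran}P$ we have $GPS^\top WS\bar f=\bar f-F\bar f$, and hence

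$$f_T-f^*=\underbrace{\bar f-f^*}_{\rm(I)}+\underbrace{GPS^\top W(f^*-\bar f)(X)}_{\rm(II)}+\underbrace{GPS^\top W\varepsilon}_{\rm(III)}-\underbrace{F\bar f}_{\rm(IV)}.\tag{11}$$

#### A.2.2 Approximation by the Public Inputs

**Lemma A.1.** *Let $a\ge1$ and $h=\Sigma^{a-1/2}g$, where $g$ is deterministic and $\|g\|\le1$. Then*

$$\mathbb E\|P_J^\perp h\|^2\lesssim\mu^{2\theta(a)-1},\qquad\mathbb E\|P_J^\perp h\|_\rho^2\lesssim\mu^{2\theta(a)},\qquad\mathbb E\|P_{n_0}^\perp h\|_\rho^2\lesssim\mu^{2\theta(a)}\log(2n_0).$$

*Proof.* All three left sides are at most $1$, so we may assume $n_0\ge\max(4,B)$. Put $b=\lfloor n_0/4\rfloor$, so that $B/b\le7\mu$. Let $w=d\rho/d\tilde\rho$.

**Step 1: the case $a=1$ in $\mathbb H$.** For $\varphi\in L^2_\rho$, define the Monte Carlo error

$$\xi=\iota^\top\varphi-\frac1b\sum_{j\le b}w(z_j)\varphi(z_j)k_{z_j}.$$

It is an average of centered i.i.d. terms, so

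$$\mathbb E[\xi\otimes\xi]\preceq7\mu\int\varphi(x)^2\,k_x\otimes k_x\,d\rho(x).\tag{12}$$

Also $P_j^\perp\iota^\top\varphi=P_j^\perp\xi$ for all $j\ge b$. Any $\Sigma^{1/2}g$ equals $\iota^\top\varphi$ for some $\varphi$ with $\|\varphi\|_\rho=\|g\|$. Taking the trace in (12) yields

$$\mathbb E\|P_b^\perp\Sigma^{1/2}g\|^2\le7\mu\|g\|^2.\tag{13}$$

**Step 2: the case $a=\frac32$ in $\mathbb H$.** Following the idea of [11], we project the Monte Carlo error once more. Let $P'$ be the projection defined by $z_{b+1},\dots,z_{2b}$. It has the law of $P_b$, so (13) and (6) give

$$\mathbb E\operatorname{tr}(P'^\perp\Sigma)=\sum_j\mathbb E\|P'^\perp\Sigma^{1/2}e_j\|^2\le\sum_j\min(\lambda_j,7\mu)\lesssim\mu^{1-s}.$$

Take $\varphi=\iota g$. Since $|\varphi|\le\|g\|$, (12) gives $\mathbb E[\xi\otimes\xi]\preceq7\mu\|g\|^2\Sigma$. The vector $\xi$ is independent of $P'$, and $\|P_{2b}^\perp\Sigma g\|=\|P_{2b}^\perp\xi\|\le\|P'^\perp\xi\|$. Thus

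$$\mathbb E\|P_{2b}^\perp\Sigma g\|^2\lesssim\mu^{2-s}\|g\|^2.\tag{14}$$

**Step 3: general $a$.** We claim that

$$\mathbb E\|P_{2b}^\perp h\|^2\lesssim\mu^{2\theta(a)-1}.\tag{15}$$

For $a\ge\frac32$ this follows from (14) and $\|\Sigma\|\le1$. For $1\le a<\frac32$, split the spectrum of $\Sigma$ at $v=\mu^{1-s}$. This writes $h=\Sigma^{1/2}g'+\Sigma g''$ with $\|g'\|\le v^{a-1}$ and $\|g''\|\le v^{a-3/2}$. By (13) and (14), the left side of (15) is at most a constant times

$$\mu v^{2a-2}+\mu^{2-s}v^{2a-3}=2\mu^{2\theta(a)-1}.$$

Since $J\ge2b$, the first assertion follows.

**Step 4: passing to $L^2_\rho$.** This is an online-to-batch argument in the spirit of [13]. Append an independent point $z_{n_0+1}\sim\tilde\rho$. The function $P_{j+1}^\perp h$ vanishes at $z_{j+1}$, so

$$(P_j^\perp h)(z_{j+1})^2=\big((P_{j+1}-P_j)h\big)(z_{j+1})^2\le\|P_j^\perp h\|^2-\|P_{j+1}^\perp h\|^2.$$

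By independence and (1), the left side has expectation at least $B^{-1}\mathbb E\|P_j^\perp h\|_\rho^2$. Now average over the values of $J$, of which there are at least $n_0/2$. The sum telescopes to

$$\mathbb E\|P_J^\perp h\|_\rho^2\le2\mu\,\mathbb E\|P_{2b}^\perp h\|^2.$$

Together with (15), this proves the second assertion.

**Step 5: no thinning.** Apply Lemma A.3 to $\psi_j=(w(z_j)/B)^{1/2}k_{z_j}$ for $2b<j\le4b$, at level $v=c_0\log(2b)/(2b)$. These vectors have norm at most $1$ and second moment $\Sigma/B$. Call the resulting variable $Q'$. Since $P_{n_0}^\perp h$ is orthogonal to every $\psi_j$,

$$\|P_{n_0}^\perp h\|_\rho^2\le BvQ'\|P_{n_0}^\perp h\|^2\le BvQ'\|P_{2b}^\perp h\|^2.$$

The last two factors are independent, and $\mathbb EQ'\lesssim1$. Now (15) gives the third assertion. ∎

#### A.2.3 Norm Bound of the First and Second Terms in (11)

Write $f^*=\sum_j\lambda_j^ru_j\phi_j$ with $\sum_ju_j^2\le R^2$. Let $\sigma=\max(\lambda,\mu)$ if $r\le1$, and $\sigma=\lambda$ if $r>1$. With $p=\lceil r\rceil-1$, define

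$$h_l=\sum_{j:\,\lambda_j\ge\sigma}\lambda_j^{r-l}u_j\phi_j\in\mathbb H\qquad(0\le l\le p).$$

The coefficients show directly that:

- $h_{l-1}=\Sigma h_l$ for $1\le l\le p$, and $\|f^*-h_0\|_\rho\le R\sigma^r$;
- $\|h_l\|_\rho\le R$ and $\|h_l\|\le R\sigma^{-1/2}$;
- $h_p=\iota^\top u'$ with $\|u'\|_\rho\le R\sigma^{r-p-1}$;
- for $a=\max(r,1)$, $h_l=\Sigma^{a-1/2}g_l$ with $\|g_l\|\le R\sigma^{r-a-l}$.

Put $\mathcal B=\lambda^{2r}+\Lambda\mu^{2\theta(r)}$, and note that $\sigma^{2r}\le\mathcal B$.

If $r\le1$, choose $\bar f=P_Jh_0$. It lies in $\operatorname{ran}P$ for both versions of the algorithm. Lemma A.1 with $a=1$ gives

$$\mathbb E\|h_0-\bar f\|_\rho^2+\lambda\,\mathbb E\|h_0-\bar f\|^2\lesssim(\mu^2+\lambda\mu)\sigma^{2r-2}\lesssim\mathcal B.\tag{16}$$

If $r>1$, choose $\bar f=Ph_0$. Lemma A.1 with $a=r$ gives

$$\lambda^{2l}\,\mathbb E\|P^\perp h_l\|_\rho^2\lesssim\mathcal B\qquad(0\le l\le p).\tag{17}$$

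In both cases $\mathbb E\|{\rm(I)}\|_\rho^2\lesssim\mathcal B$.

By (8)–(10), $\|{\rm(II)}\|_\rho^2\lesssim Q\|f^*-\bar f\|_n^2$. The function $\bar f$ is independent of the private sample, so (7) gives $\mathbb E\|{\rm(II)}\|_\rho^2\lesssim\mathcal B$.

#### A.2.4 Norm Bound of the Third Term in (11)

By (8) and (10), $\|{\rm(III)}\|_\rho^2\lesssim QV$, where $V=\|A_\lambda^{-1/2}PS^\top W\varepsilon\|^2$. Let $\varphi(x)=\|(\Sigma+\lambda)^{-1/2}k_x\|$.

Suppose the partition is input-based. Given all inputs, $J$ and the partition, the coordinates of $\varepsilon$ are independent and centered, with variance at most $\gamma^2$. Using $W^2\preceq I$ and (9), the conditional mean of $V$ is at most

$$\frac{\gamma^2}n\operatorname{tr}(A_\lambda^{-1}P\hat\Sigma P)=\frac{\gamma^2}{n^2}\sum_j\|A_\lambda^{-1/2}Pk_{x_j}\|^2\lesssim\frac Qn\|\varphi\|_n^2.$$

Hence (6) and (7) give $\mathbb E\|{\rm(III)}\|_\rho^2\lesssim1/(n\lambda^s)$.

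For an arbitrary partition, write $W=I-(I-W)$. By (9),

$$V\lesssim Q\|(\Sigma+\lambda)^{-1/2}S^\top\varepsilon\|^2+\delta^2\|\varepsilon\|_n^2.$$

The right side does not involve the partition. Given the inputs, its mean is at most $\gamma^2(Q\|\varphi\|_n^2/n+\delta^2)$. This adds a term of order $\delta^2$. The bounds on (I), (II) and (IV) hold for every partition.

#### A.2.5 Norm Bound of the Last Term in (11)

If $r\le1$, then $p=0$ and $\bar f=P\iota^\top u'-P(h_0-\bar f)$. By (8) and (9),

$$\|A_\lambda^{1/2}F\bar f\|\lesssim Q^{1/2}\lambda\sigma^{r-1}+\lambda^{1/2}\|h_0-\bar f\|.$$

Since $Q$ is independent of $\bar f$, (10) and (16) give $\mathbb E\|{\rm(IV)}\|_\rho^2\lesssim\mathcal B$.

Now let $r>1$, and put $\xi_l=WSP^\perp h_l+(I-W)Sh_l$. The definition of $A$ gives the identity

$$Ph_{l-1}=P\Sigma h_l=APh_l+PS^\top\xi_l+P(\Sigma-\hat\Sigma)h_l.$$

Applying it for $l=1,\dots,p$ yields

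$$\bar f=A^pP\iota^\top u'+\sum_{l=1}^pA^{l-1}\big(PS^\top\xi_l+P(\Sigma-\hat\Sigma)h_l\big).$$

By (8) and (9),

$$\|A_\lambda^{1/2}F\bar f\|\lesssim Q^{1/2}\lambda^r+\sum_{l=1}^p\Big(\lambda^l\|P^\perp h_l\|_n+\delta\lambda^l\|h_l\|_n+\lambda^{l-1/2}\|(\Sigma-\hat\Sigma)h_l\|\Big).$$

Following (10), square this inequality, multiply by $Q$ and take expectations. By (7) and (17), the first three kinds of terms contribute at most a constant times $\mathcal B+\delta^2\lambda^2$.

For the last kind, $\hat\Sigma h_l$ is an average of the i.i.d. vectors $h_l(x_j)k_{x_j}$. Hence $\mathbb E\|(\Sigma-\hat\Sigma)h_l\|^2\le R^2/n$. This squared norm is also always at most $R^2/\lambda$. Splitting on the event $Q\le24$,

$$\lambda^{2l-1}\,\mathbb E\big[Q\|(\Sigma-\hat\Sigma)h_l\|^2\big]\lesssim\lambda\big(n^{-1}+n\cdot n^{-3}\lambda^{-1}\big)\lesssim n^{-1}.$$

Therefore $\mathbb E\|{\rm(IV)}\|_\rho^2\lesssim\mathcal B+\delta^2\lambda^2+n^{-1}$.

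#### A.2.6 Conclusion

Adding the four bounds proves (3). For the stated stopping rule, $\lambda\in[\lambda_*/(1+K),\lambda_*]$, where

$$1/\lambda_*=\max\{n^{1/(2r+s)},(\delta^2n)^{1/(2+s)}\}.$$

Since $2r+s>1$ and $\delta\le K$, this $\lambda$ is admissible for large $n$. Substituting it into (3) gives (4). ∎

### A.3 Useful Lemmas

**Lemma A.2 (matrix Chernoff inequality, from [14, Theorem 1.1]).** *Let $Y_1,\dots,Y_N$ be independent symmetric $D\times D$ matrices with $0\preceq Y_j\preceq MI$ and $\mathbb EY_j=I$. Then $\frac1N\sum_jY_j\succeq\frac12I$ with probability at least $1-De^{-N/(8M)}$.*

The next lemma is a variant of a standard covariance comparison [7, 9].

**Lemma A.3.** *Let $\psi_1,\dots,\psi_N$, with $N\ge2$, be i.i.d. in the unit ball of $\mathbb H$. Suppose the eigenvalues of $\Gamma=\mathbb E[\psi_1\otimes\psi_1]$ satisfy Assumption 3.2. Put $\hat\Gamma=\frac1N\sum_j\psi_j\otimes\psi_j$ and $Q=\|(\Gamma+v)^{1/2}(\hat\Gamma+v)^{-1/2}\|^2$. There is $c_0=c_0(s,C_s)$ such that, for $v\ge c_0\log N/N$,*

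$$Q\le2N,\qquad\mathbb P(Q>24)\lesssim N^{-3},\qquad\mathbb E[Q^2\mid\psi_j]\lesssim1.$$

*Proof.* Take $c_0\ge48$. Then $Q\le1+1/v\le2N$. All claims are immediate if $v>1$, so assume $v\le1$, which forces $N\ge3$.

Let $\Pi$ project onto the top $D=\lceil N^{4s/(1-s)}\rceil$ eigenvectors of $\Gamma$, or onto $\mathbb H$ if its dimension is smaller. Then $\operatorname{tr}(\Pi^\perp\Gamma)\lesssim N^{-4}$, and this trace is at most $v$ if $c_0$ is large. By Markov's inequality, $\operatorname{tr}(\Pi^\perp\hat\Gamma)\le v$ except with probability $O(N^{-3})$.

Write $|h|=\|(\Gamma+v)^{1/2}h\|$ and $|h|_N=\|(\hat\Gamma+v)^{1/2}h\|$. Apply Lemma A.2 on $\operatorname{ran}\Pi$ to

$$Y_j=(\Gamma+v)^{-1/2}\Pi(\psi_j\otimes\psi_j+v)\Pi(\Gamma+v)^{-1/2},\qquad M=2/v.$$

It gives $|\Pi h|\le\sqrt2\,|\Pi h|_N$ for all $h$, except with probability $De^{-Nv/16}$. This is $O(N^{-3})$ if $c_0$ is large.

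When both events hold, $|\Pi^\perp h|$ and $|\Pi^\perp h|_N$ are at most $\sqrt{2v}\,\|h\|\le\sqrt2\,|h|_N$. Hence

$$|h|\le\sqrt2\,\big(|h|_N+|\Pi^\perp h|_N\big)+|\Pi^\perp h|\le(2+2\sqrt2)\,|h|_N,$$

so $Q\le24$. Combined with $Q\le2N$, this gives $\mathbb EQ^2\lesssim1$.

Finally, let $\hat\Gamma_{-j}$ and $Q_{-j}$ be computed without $\psi_j$. Since $\hat\Gamma+v\succeq\frac12(\hat\Gamma_{-j}+v)$, we have $Q\le2Q_{-j}$. After doubling $c_0$, the moment bound just proved applies to $Q_{-j}$, which is independent of $\psi_j$. ∎

## B Details on Section 4

### B.1 Common Construction

Every instance lives on the union of $[0,1]$ and finitely many isolated points, called atoms. The atoms have total $\rho$-mass at most $\frac12$, and the remaining mass is uniform on $[0,1]$. The kernel vanishes between $[0,1]$ and the atoms. On $[0,1]$ it is

$$k(x,x')=\zeta(1/s)^{-1}\sum_{j\ge1}j^{-1/s}\cos(\pi jx)\cos(\pi jx').$$

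The $j$th eigenvalue of this block lies between $j^{-1/s}/(4\zeta(1/s))$ and $j^{-1/s}$.

In each construction, the atoms contribute at most two eigenvalues bounded by $1$, and at most $3v_0^{-s}$ further eigenvalues bounded by some $v_0\le1$. So for $v\le1$, at most $6v^{-s}$ eigenvalues in total are at least $v$. Consequently

$$j^{-1/s}/(4\zeta(1/s))\le\lambda_j\le6^{1/s}j^{-1/s}.$$

Unless stated otherwise, the noise is an independent uniform sign.

### B.2 Proof of Theorem 4.1

Take $\tilde\rho=\rho/B+(1-1/B)\,\mathrm{Unif}[0,1]$, which satisfies (1). Put $\nu=\mu/16$. Call an atom *seen* if it occurs among the public inputs or in $X'$. An atom of mass $\nu$ is seen with probability at most $n_0\nu/B+\nu/\mu\le\frac18$.

**Case $r\le1$.** Use one atom $a$ of mass $\nu$ with $k(a,a)=1$. Let $f^*=\nu^{r-1/2}\mathbf 1_a=L^r(\nu^{-1/2}\mathbf 1_a)$. If $a$ is unseen, every function in the span vanishes at $a$, and its squared error is at least $\nu^{2r}$.

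**Case $r>1$.** Let $d=\lceil\mu^{-s}\rceil$, so that $\mu^{1-s}/16\le d\nu\le\mu^{1-s}/8$. Use atoms $a_1,\dots,a_d$ of mass $\nu$ and an atom $a_0$ of mass $p_0\in[d\nu,\frac18]$. Set

$$k(a_i,a_j)=\tfrac12\big(1+\mathbf 1\{i=j\ge1\}\big).$$

On the atoms, $L$ is a rank-one operator with eigenvalue $(p_0+d\nu)/2$ plus a positive operator of norm $\nu/2$. Its top eigenvalue $\sigma$ therefore satisfies $\max(\nu,p_0/2)\le\sigma\le3p_0/2$. Its other $d$ eigenvalues are at most $\nu/2$, so Appendix B.1 applies with $v_0=\mu$.

Let $\phi$ be the normalized top eigenfunction of this block, and take $f^*=\sigma^r\phi$. The eigenvalue equation reads

$$\sigma\phi(a_0)=\tfrac12\int\phi\,d\rho=(\sigma-\nu/2)\,\phi(a_j)\qquad(1\le j\le d).$$

Thus $\phi$ is constant on $a_1,\dots,a_d$ and smaller in absolute value at $a_0$. Normalization gives $\phi(a_1)^2\ge1/(2p_0)$. The gap $\Delta=f^*(a_j)-f^*(a_0)$ then satisfies

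$$\Delta^2=\tfrac14\nu^2\sigma^{2r-2}\phi(a_1)^2\gtrsim\nu^2p_0^{2r-3}.$$

For $j\ge1$ and $x\ne a_j$ we have $k_x(a_j)=k_x(a_0)$. So every $f$ in the span satisfies $f(a_j)=f(a_0)$ at each unseen $a_j$. By Markov's inequality, at least $d/2$ of these atoms are unseen with probability at least $\frac34$. On that event, since $p_0\ge d\nu$,

$$\|f-f^*\|_\rho^2\ge\sum_{j\ge1\text{ unseen}}\nu\big[(f-f^*)(a_j)^2+(f-f^*)(a_0)^2\big]\ge\frac{d\nu\Delta^2}4\gtrsim\mu^{3-s}p_0^{2r-3}.$$

Choose $p_0=d\nu\asymp\mu^{1-s}$ if $r\le\frac32$, and $p_0=\frac18$ otherwise. In both cases the right side has order $\mu^{2\theta(r)}$. ∎

### B.3 Proof of Theorem 4.2

The upper bounds follow from Theorem 3.4 and the inequality $(\delta^s/n)^{2/(2+s)}\le\delta^2+1/n$. For the lower bounds, it suffices to obtain each term separately for every $T$. Since $f_T\in\operatorname{ran}P$, Theorem 4.1 gives the term $\mu^{2\theta(r)}$. In the remaining constructions we take $\tilde\rho=\rho$.

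#### B.3.1 The Private Sample Term

This bound is classical. Use no atoms and standard Gaussian noise. Let $D=\lceil n^{s/(2r+s)}\rceil$, and consider the $2^D$ targets $cn^{-1/2}\sum_{j\le D}\pm\phi_j$. They satisfy Assumption 3.3 for a small constant $c>0$, because $\sum_{j\le D}\lambda_j^{-2r}\lesssim n$.

Changing one sign changes the law of the data by Kullback–Leibler divergence $2c^2$. By Assouad's lemma [15, Theorem 2.12], every estimator misidentifies a constant fraction of the signs in expectation, for some target. Its risk is therefore $\gtrsim D/n\ge n^{-2r/(2r+s)}$.

#### B.3.2 The Local Step Term

Assume $\delta>0$, and put $v=(\delta^2n)^{-1/(2+s)}$. The required lower bound is

$$(\delta^s/n)^{2/(2+s)}=\delta^2v^2=v^{-s}/n.$$

If $v>1$, it follows from B.3.1. So let $v\le1$, and put $d=\lceil v^{-s}\rceil+1\le3v^{-s}$. If $n_0<2d$, then $\mu\ge v^s/6$. Since $s\theta(r)\le1$, Theorem 4.1 then gives a lower bound of order $v^2\ge\delta^2v^2/K^2$. We may therefore assume $n_0\ge2d$, so that both versions of the algorithm use at least $d\ge2$ public inputs.

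**The instance.** Use atoms $a_\pm$ of mass $\frac18$ each, with kernel sections

$$k_{a_\pm}=(g_0\pm\epsilon g_1)/\sqrt2,\qquad\epsilon^2=v/2,$$

where $g_0,g_1$ are orthonormal. Thus $q:=k(a_\pm,a_\pm)\in[\frac12,\frac34]$, and $\Sigma=\frac18\operatorname{diag}(1,\epsilon^2)$ on this plane. Add atoms $a_1,\dots,a_d$ of mass $1/(4d)$, with $k(a_j,a_j)=v^{1-s}$ and all other kernel values involving them equal to zero. Their eigenvalues are at most $v$, so Appendix B.1 applies.

Let $f^*=8^{1/2-r}g_0=L^r(\sqrt8\,g_0)$. Party 1 receives the samples at $a_+$, and party 2 receives the rest. The recurrence decouples over the plane, the lines spanned by the $k_{a_j}$, and the block on $[0,1]$.

**The weights are unequal.** Let $n_\pm$ be the number of private samples at $a_\pm$, and let

$$\mathcal E=\{1\le n_+\le n_-\le(n-n_+)/2\}.$$

By symmetry and the law of large numbers, $\mathbb P(\mathcal E)\ge\frac14$ for large $n$. On $\mathcal E$, define

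$$\alpha_+=\frac{n_+}n\,\omega(q),\qquad\alpha_-=\frac{n_-}n\,\omega\Big(\frac{qn_-}{n-n_+}\Big),\qquad\chi=\frac{\alpha_--\alpha_+}{\alpha_-+\alpha_+}.$$

For $0\le x\le\frac34$ we have $1-\eta x\ge e^{-2\eta x}$, and so

$$-\omega'(x)=\frac\eta E\sum_{l=1}^{E-1}l(1-\eta x)^{l-1}\ge\frac{e^{-2K}\delta}2.$$

Hence $\alpha_+/\alpha_-\le\omega(q)/\omega(q/2)\le1-e^{-2K}\delta/8$. It follows that

$$e^{-2K}\delta/16\le\chi\le1\quad\text{on }\mathcal E.\tag{18}$$

**Early stopping: $\tau T\le1/v$.** With probability at least $1/256$, the event $\mathcal E$ holds and $(z_1,z_2)=(a_+,a_-)$. Then the plane lies in $\operatorname{ran}P$, and on the plane

$$A=\alpha\begin{pmatrix}1&-\epsilon\chi\\-\epsilon\chi&\epsilon^2\end{pmatrix},\qquad\alpha=\frac{\alpha_++\alpha_-}2\le\frac12.$$

The smaller eigenvalue is $\alpha\sigma$ for some $\sigma\in[0,\epsilon^2]$. Its eigenvector is $\beta g_0+g_1$, where $\beta=\epsilon\chi/(1-\sigma)\in[\epsilon\chi,2\epsilon]$.

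Write $Fg_0=b_0g_0+b_1g_1$. Pairing with the eigenvector and using Bernoulli's inequality,

$$\beta b_0+b_1=(1-\tau\alpha\sigma)^T\beta\ge\tfrac34\beta.$$

Since $\epsilon\beta\le1$, (18) gives

$$\|Fg_0\|_\rho^2=\frac{b_0^2+\epsilon^2b_1^2}8\ge\frac{\epsilon^2(\beta b_0+b_1)^2}{16}\gtrsim\epsilon^4\chi^2\gtrsim\delta^2v^2.$$

By (11) with $\bar f=f^*$, the mean of $f_T-f^*$ given the inputs and $J$ is $-Ff^*$ on this event. Jensen's inequality gives a risk $\gtrsim\delta^2v^2$.

**Late stopping: $\tau T>1/v$.** Let $N_j$ be the number of private samples at $a_j$. Its mean is $n/(4d)$, which is at least $8$ for large $n$ because $d\le3(K^2n)^{s/(2+s)}$. By Chebyshev's inequality, $n/(8d)\le N_j\le n/(2d)$ with probability at least $\frac12$. Independently, $a_j$ occurs among $z_1,\dots,z_d$ with probability at least $1-e^{-1/4}$.

When both events occur, the recurrence gives

$$f_T(a_j)=\big(1-(1-\tau\sigma_j)^T\big)\bar\varepsilon_j,\qquad\frac1\tau\ge\sigma_j\ge\frac{N_jv^{1-s}}{(1+K)n}\gtrsim v.$$

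Here $\sigma_j$ is the eigenvalue of $A$ at $k_{a_j}$, and $\bar\varepsilon_j$ is the average of the $N_j$ noise variables at $a_j$. The prefactor is at least $1-e^{-\tau T\sigma_j}\gtrsim1$. The conditional variance of $\bar\varepsilon_j$ is $1/N_j\ge2d/n$.

Since $f^*(a_j)=0$, summing over $j$ with weights $1/(4d)$ gives a risk $\gtrsim d/n\ge v^{-s}/n$. This proves (5).

#### B.3.3 Partitions That Depend on the Labels

Use one atom $a$ of mass $\frac14$, with $k(a,a)=q=\frac12$ and $f^*=2\cdot8^{-r}\mathbf 1_a$. Let $n_\pm$ count the samples at $a$ with noise $\pm1$. Give those with noise $+1$ to party 1, and all other samples to party 2.

The pair $(n_+,n_-)$ has the same law as in B.3.2, so (18) holds on an event $\mathcal E$ of probability at least $\frac14$. On $\mathcal E$, if $a$ is among the public inputs used, the recurrence is

$$f_{t+1}(a)=f_t(a)+\tau q(\alpha_++\alpha_-)\big(f^*(a)-\chi-f_t(a)\big),\qquad\tau q(\alpha_++\alpha_-)\le1.$$

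Otherwise $f_t(a)=0$ for all $t$. In either case $f_T(a)=\vartheta\,(f^*(a)-\chi)$ for some $\vartheta\in[0,1]$. Therefore, for every $T$,

$$f^*(a)-f_T(a)\ge\min\{f^*(a),\chi\}\gtrsim\delta,$$

and the risk is $\gtrsim\delta^2$. ∎

## C Limitations and Future Works

**Thinning.** For the original algorithm with $r>1$, our upper and lower bounds differ by a factor $\log(2n_0)$ in the public sample term. We have not determined whether this factor is necessary.

**Worst-case instances.** The hard kernels depend on the sample sizes, on $B$ and on $\delta$. A particular kernel may need fewer public inputs. The lower bound for local steps under input-based partitions concerns deterministic stopping times.

**Other regimes.** For $2r+s\le1$, bound (3) still holds, but we do not claim that it is sharp. Our constants depend on $K$, so the regime $\eta E\to\infty$ is not covered.
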